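# The Core of Non-Centroid Clustering Under All Symmetric Norms: Constant Approximation and Optimal Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-centroid clustering, $n$ agents in a metric space are split into $k$ clusters, and an agent's loss aggregates her distances to the agents in her cluster. Caragiannis, Micha, and Shah showed that GreedyCapture returns one clustering that lies in the $O(n/k)$-core for the average loss and in the $2$-core for the maximum loss.

We prove that an absolute constant approximation of the core is achievable, efficiently, for *every* loss given by a symmetric norm. We also determine, up to constant factors, what a single clustering can guarantee for several losses. The optimal factors for the average and the maximum loss have product $\Theta(n/k)$, and every point on this curve is attainable. The optimal factor for all symmetric norms at once is $\Theta(\sqrt{n/k})$.

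## 1 Introduction

When agents are divided into teams, or into groups that train a model together, they care about who else is in their cluster. Caragiannis, Micha, and Shah [4] proposed judging such a partition by the *core*: no coalition of at least $n/k$ agents should be able to form a cluster that all its members greatly prefer. Writing $\tau=\lceil n/k\rceil$, their main theorem places the output of GreedyCapture in the $(2\tau-3)$-core for the average loss and in the $2$-core for the maximum loss.

These two losses are the ends of a wide range. An agent may instead care about her root-mean-square distance, or about the farthest tenth of her cluster. Moreover, the designer may not know which loss is the right one. This leads to the following questions.

> *Which losses admit a constant approximation of the core? How well can one clustering serve several losses at once?*

### 1.1 Our Contributions

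We study *symmetric losses*, in which distances are aggregated by an arbitrary symmetric norm. Our main result (Theorem 2) is an algorithm that, given any such loss $F$, returns a clustering in the $O(1)$-core. The constant is independent of $F$, $n$, $k$, and the metric. The special case of the average loss answers Open Question 2 of [4].

The same clustering has a guarantee for every other symmetric loss, which degrades with the distance of that loss from $F$. Together with a lower bound (Theorem 1), this gives the tight trade-offs in Table 1.

| Requirement | GreedyCapture [4] | This paper |
|---|---|---|
| One symmetric loss | $O(\tau)$ for average, $2$ for maximum | $O(1)$ for every loss |
| Average and maximum together | $(O(\tau),2)$ | $(O(\theta),O(\tau/\theta))$ for all $\theta\in[1,\tau]$, tight |
| All symmetric losses together | not studied | $\Theta(\sqrt\tau)$ |

*Table 1: Core approximation factors.*

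The general result does not follow by comparing a loss with the average, the maximum, or another power mean. For example, the average of the $\sqrt\tau$ largest among $\tau$ distances has distortion $\Omega(\tau^{1/4})$ from every power mean.

Our constant, $10^{10}$, is not optimized, so the improvements are asymptotic. We do not improve the factor $2$ for the maximum loss alone.

### 1.2 Related Work

Chen et al. [6] introduced proportionally fair centroid clustering and GreedyCapture, and Cookson, Deltl, and Oh [7] obtained the optimal factor $2$ when every agent is a feasible center.

In the non-centroid model, Caragiannis et al. [4] also give a lower bound of $(1+\sqrt3)/2$ for the average loss, and a constant upper bound when coalitions must exceed $n/k$ by a constant factor. Bredereck et al. [3] give a lower bound of $2^{1/5}$ for the maximum loss. Cookson, Shah, and Yu [8] obtain constant factors for the sum of a centroid loss and the maximum loss. They also show that those two losses admit no finite simultaneous guarantee.

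We take the capture of agents by growing balls from [4, 6]. A second phase that moves agents between tentative clusters appears in [8]. Our lower bound reuses the shape of the line instance in [4, Appendix B.2]. Arbitrary symmetric norms [5] and guarantees for many norms at once [1] have been studied for global objectives.

## 2 Model

There is a set $N$ of $n$ agents with a pseudometric $d$. A $k$-clustering $C$ partitions $N$ into at most $k$ clusters, and $C(i)$ is the cluster of agent $i$.

**Loss functions.** An *aggregator* $F$ maps nonempty finite lists of nonnegative reals to nonnegative reals, and has two properties.

- It depends only on the empirical distribution of the list, and $F(1)=1$.
- On lists of a fixed length, it is monotone, positively homogeneous, and subadditive.

The associated *symmetric loss* is $\ell^F_i(S)=F((d(i,j))_{j\in S})$. Examples include the average over the farthest $\gamma$-fraction and the $p$-means $(\frac1{|S|}\sum_{j\in S}d(i,j)^p)^{1/p}$ for $p\in[1,\infty]$. Convex combinations and maxima of aggregators are aggregators.

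Averaging over cyclic shifts shows that $F$ is at least the mean, and monotonicity shows that it is at most the maximum. Replicating lists to a common length shows that $F$ respects stochastic dominance.

For a list $v$ with at most $\tau$ entries, let $\|v\|_F$ be the value of $F$ on $v$ padded with zeros to length $\tau$. By duplicating the list and using subadditivity, we get
$$F(v\text{ padded to any length at least }\tau/2)\le 2\|v\|_F. \tag{1}$$
Let $\varphi(m)$ be the norm $\|\cdot\|_F$ of a list of $m$ ones. Then $m/\tau\le\varphi(m)\le1$.

The *distortion* of two aggregators is $\Delta(F,G)=\mu\nu$, where $\mu,\nu\ge1$ are the least numbers with $\|v\|_G\le\mu\|v\|_F$ and $\|v\|_F\le\nu\|v\|_G$ for all $v$. For the $p$-mean and the $q$-mean, it equals $\tau^{|1/p-1/q|}$.

## 3 Core

**Definition 1 ($\alpha$-core [4]).** A set $S$ with $|S|\ge n/k$ *deviates* from $C$ if $\alpha\,\ell_i(S)<\ell_i(C(i))$ for every $i\in S$. The clustering is in the $\alpha$-core if no set deviates.

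We first show that good guarantees for different losses are incompatible.

**Theorem 1.** *Let $1\le p<q\le\infty$ and $k,\tau\ge2$. Let $\alpha_p,\alpha_q\ge1$ satisfy $\alpha_p\alpha_q<\tau^{1/p-1/q}/8$. There is an instance on the line with $n=k\tau$ in which no clustering is both in the $\alpha_p$-core for the $p$-mean and in the $\alpha_q$-core for the $q$-mean.*

*Proof.* Let $D=1+3\alpha_q\tau^{1/q}$. The *near* agents are two sets $X_0,X_1$ of $\tau-1$ agents each, located at $0$ and $1$, and an agent $b$ at $D$. For a very large $R$, add one agent at $R$, and $\tau$ agents at each of the $k-2$ points $2R,3R,\ldots$

Suppose a clustering has both guarantees. Each of the last $k-2$ sets could obtain loss zero, so it contains a nonempty cluster. Another cluster contains the agent at $R$. Thus at most one cluster $C$ consists only of near agents; put $C=\emptyset$ if there is none. Near agents outside $C$ have both losses at least $(R-D)/n$, so they are willing to join any coalition of near agents.

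If $b\in C$, every agent of $X_0\cup X_1$ has $q$-mean loss at least $(D-1)/(2\tau)^{1/q}>\alpha_q$. Any $\tau$ of them deviate.

If $b\notin C$, some $X\in\{X_0,X_1\}$ makes up at most half of $C$. Its agents have $p$-mean loss at least $1/2>\alpha_pD\tau^{-1/p}$. Hence $X\cup\{b\}$ deviates. ∎

Our main result matches this bound.

**Theorem 2.** *For every aggregator $F$ and every instance, there is a $k$-clustering that lies in the $10^{10}\Delta(F,G)$-core for $\ell^G$, simultaneously for all aggregators $G$. In particular, it lies in the $10^{10}$-core for $\ell^F$. It can be computed with polynomially many arithmetic operations and evaluations of $F$.*

### 3.1 The Algorithm

The difficult coalitions consist of a tight group of almost $\tau$ agents and a few distant ones. Phase 1 lets such groups form early and records their missing agents as empty *seats*. A group can accept distant agents on its seats only up to a certain distance, its *patience*. If a seat stays empty that long, the agents around it already have good clusters. Phase 2 uses this slack to eliminate a cluster, which pays for the seats that were never filled.

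**Preprocessing.** While there are $\tau$ agents at mutual distance zero, remove them as a cluster. If no positive distance remains, put any remaining agents in one cluster and stop. Otherwise, scale so that all positive distances are at least $\tau$. Set
$$K=50,\qquad u=\tau/K,\qquad x_h=K^h,$$
and let $H$ be least with $x_H\ge K^4\tau\operatorname{diam}(N)$.

**Groups and seats.** Each agent is *loose*, a *member* of a group, or the occupant of a seat. Initially all are loose. Each agent eventually gets a *label*, which will bound her loss up to a constant factor.

A group $B$ has a center $c_B$ and a *deficit* $e=\tau-\#\text{members}$. It is born *open*, and later either *disbands*, making its members loose, or *closes*. When it closes, it creates $e$ empty *own seats*.

Empty seats are held by *carriers*, which are queues or open groups.

- A *queue* is a nonempty sequence of empty seats with a center.
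- In round $h$, an open group has a *floor* $f$ and lists $L_f,\ldots,L_h$. The list $L_a$ holds the seats it *adopted* in round $a$. A newly adopted sequence goes to the front of $L_h$.

The *position* of an empty seat is the center of its carrier; own seats start at $c_B$. A filled seat leaves its carrier. A group *serves* $L_a$ by moving onto each seat of $L_a$ one member who joined by round $a$. These agents get label $x_a$.

For $f\le s\le h$, let $W_s$ be the list with an entry $x_g$ for each member who joined in a round $g>s$. Define
$$e_s=e+\sum_{f\le a<s}|L_a|,\qquad Q(B)=\max_{f\le s\le h}\frac{x_s}{\varphi(e_s)}\in(0,\infty].$$
We call $Q(B)$ the *patience* of $B$, and write $\kappa$ for the least maximizing $s$. Define the concatenations
$$\operatorname{head}(B)=L_{\kappa-1}\cdots L_f\,(\text{own seats}),\qquad \operatorname{tail}(B)=L_h\cdots L_\kappa .$$
For a closed group, all this notation refers to the moment of closing. In particular, its head has $e_\kappa$ seats.

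The *deadline* of a carrier is the least patience of an owner of one of its seats, or $\infty$ if it has none. Queues are *ordinary* unless called *marked*. Unless stated otherwise, a new queue keeps the center of the carrier it came from.

**Phase 1.** For $h=0,\ldots,H$, perform the following steps.

1. **Floors.** Each open group repeats the following while $f<h$: if $W_f$, extended by $e$ copies of $x_{h+1}$, has norm $\|\cdot\|_F$ at least $x_f$, serve $L_f$ and increase $f$ by one; otherwise stop. If $f$ reaches $h$, the group disbands.

   Then every carrier with deadline below $x_h$ is *frozen* and takes no further part in Phase 1. If it is an open group $B$, it first closes, leaving the queue $\operatorname{head}(B)\operatorname{tail}(B)$.

2. **Births.** While some agent $c$ has $\lceil\tau-u\rceil$ loose agents within distance $x_h/3$, that many form an open group with center $c$ and floor $h$.

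3. **Capture.** Each open group takes loose agents within $x_h$ of its center as members while $e>0$. A group with $e=0$ closes, and its tail becomes a queue. Then each unfrozen queue seats as many loose agents within $x_h$ of its center as it can, front seat first. They get label $x_h$.

4. **Contest.** Order the open groups by increasing patience, breaking ties arbitrarily. A group is a *winner* if no earlier group has its center within $4x_h$. The *parent* of any other group is the nearest winner within $4x_h$, if there is one. Otherwise it is any earlier group within $4x_h$.

   The *predecessor* of a parent's earliest child is the parent. That of each other child is its previous sibling. Thus a predecessor is earlier and within $8x_h$, and each group is the predecessor of at most two groups. In the resulting forest, winners have depth zero. Close the non-winners from latest to earliest as follows.

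   - A group of even depth is *guarded* by its predecessor and hands its head to it. Its tail becomes a queue centered at its parent's center.
   - A group $A$ of odd depth is a *joiner*, and its predecessor is its *host*. The host adopts the sequence consisting of the heads handed to $A$, then $\operatorname{head}(A)$, then $\operatorname{tail}(A)$.

5. **Adoption.** Each unfrozen queue now within $4x_h$ of a winner is offered to the nearest winner. Each winner $B$ handles its offers one at a time, until none remain or it closes. It adopts any ordinary queue it handles.

   As soon as $|\operatorname{tail}(B)|\ge u$, possibly before the first offer, $B$ closes as a *spreader*. It leaves the marked queue $\operatorname{head}(B)\operatorname{tail}(B)$. This tail has two *pieces*: the queue adopted last in this step, if any, and the rest.

   A marked queue always consists of some heads followed by $\operatorname{tail}(B_0)$, where $B_0$ is the spreader whose head comes last. A winner $B$ handles it as follows.

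   - If $Q(B)\ge Q(B_0)$, then $B$ closes and is guarded by $B_0$. Its head goes to the front of the marked queue, and its tail becomes an ordinary queue.
   - Otherwise, the pieces of $\operatorname{tail}(B_0)$ become ordinary queues. Then $B$ adopts them one at a time until it closes as a spreader, which happens because they have at least $u$ seats together. The old heads move to the front of $B$'s marked queue. From now on, $B_0$ is guarded by $B$ and is no longer a spreader.

Whenever all heads of a marked queue have been filled, its pieces become ordinary queues and continue capturing. After round $H$, each open group serves all its lists and disbands.

**Lemma 1.**

(a) *A group that is open at the end of a round has $e+\sum_a|L_a|<2u$. A group closing in round $h$ has $Q\ge x_h$, $\|W_f\|_F\le x_f$, and $e_h\le2u$.*

(b) *A group that is open at the end of round $a$ has enough eligible members to serve its lists in order up to $L_a$.*

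(c) *Every queue has at most $\tau/3$ seats.*

(d) *All positions of a seat up to the end of round $g$ are within $25x_g$ of each other.*

*Proof.* (a) A group that survives the floor test in round $h$ has $\varphi(e)x_{h+1}<x_f$. Hence $Q>x_{h+1}$ for the rest of the round, and $e_\kappa\le\tau x_\kappa/Q<u$. Capture replaces entries $x_{h+1}$ in the tested list by $x_h$, so $\|W_f\|_F\le x_f$ persists. A newborn group has $e_\kappa\le u$, $Q\ge x_h$, and empty $W_f$.

A group remains open after Step 5 only if its tail has fewer than $u$ seats. This gives the bound $2u$. Serving preserves $e+\sum_a|L_a|$ and capture decreases it, which gives $e_h\le2u$.

(b) Let $D_a$ be the value of $e_a$ at the end of round $a$. Once the lists before $L_a$ are served, exactly $\tau-D_a$ members who joined by round $a$ remain. By (a), $D_a+|L_a|<2u\le\tau$.

(c) A joiner passes at most $4u$ seats to its host. So a host has at most $10u$ seats, counting its deficit. By induction, every ordinary queue and every piece has at most $10u$ seats, and a spreader's tail has at most $11u$.

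The heads in a marked queue belong to groups closed in distinct rounds. When the queue is formed or extended in round $h$, an unfilled head from round $g<h$ belongs to a group of patience at least $x_h$. It therefore has at most $\tau x_g/x_h$ seats. The heads total at most $3u$ seats, and $14u<\tau/3$.

(d) In round $h$, a seat moves at most $(8+8+4)x_h$ in Step 4 and $4x_h$ in Step 5. Summing over rounds gives the claim. ∎

Say that seat $\sigma$ *blocks* $\sigma'$ if, as long as $\sigma$ is empty in Phase 1, $\sigma'$ is empty and lies behind it in the same carrier. Seats are filled from the front or a whole list at a time. The only cuts are between heads and a tail, or between two pieces; an adopted sequence is never cut. This gives three properties.

- **(O1)** Each seat of a head blocks the later seats of that head. The same holds within a tail, or within each piece if the group closed as a spreader.
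- **(O2)** The own seats of a guarded group block the last own seat of its guard.
- **(O3)** The own seats of a joiner block its tail. So do those of a spreader that never becomes guarded.

Consider a queue $Z$ left after Phase 1, frozen or not. Among the owners of its seats with least patience, let the *site* of $Z$ be the one whose own seats come last.

**Lemma 2.** *The site $A$ of $Z$ is a joiner or a spreader, and $\operatorname{tail}(A)\subseteq Z$. Suppose $A$ is a joiner from round $h$ with host $B$. Then $B$ is closed with $f(B)\le h$, and:*

- *if $h\ge\kappa(B)$, the lists $L_a(B)$ with $\kappa(B)\le a<h$ lie in $Z$;*
- *if $h<\kappa(B)$, the own seats of $B$ and all its lists $L_a(B)$ with $f(B)\le a<h$ lie in $Z$.*

*Proof.* A guard has no greater patience than the group it guards, so $A$ is not guarded by (O2). Groups closed in Step 3 have no own seats. A group closed in Step 1 has patience above the deadline of its queue. This leaves joiners and spreaders, and (O3) applies.

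An empty own seat of a joiner $A$ lies in $L_h(B)$. Hence that list was never served, and $B$ closed with $f(B)\le h$. The two cases follow from (O1). If the tail of $B$ has pieces, the relevant seats are in the same piece, because $A$'s seats were adopted in Step 4. ∎

**Phase 2.** Draw an arc from $Z$ to another queue $Z'$ if the site of $Z$ has a host with an own seat in $Z'$. Out-degrees are at most one, so the underlying graph can be greedily 3-colored. *Select* a largest color class. The sites of selected queues and their hosts are *special*. All other closed groups are *plain*.

Process the closed groups $B$ in reverse order of closing.

1. Choose a *level* $\lambda$.
   - For a selected joiner and its host, $\lambda$ is the round of their contest.
   - For a selected spreader, $\lambda=\kappa$.
   - For a plain group with no occupied own seat, $\lambda=f$.
   - For any other plain group, let $t$ be the largest label now on its head. Then $\lambda$ is the least $s\ge f$ with $\varphi(e_s)t\le x_s$.
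2. Collect the occupants of the own seats and of the lists $L_a$ with $f\le a<\lambda$. Then serve those lists. A remaining member who joined in round $g$ gets label $\max\{x_g,x_\lambda\}$. The remaining members and the collected agents form $C_B$.
3. If $B$ is a selected spreader, *spread* $C_B$. Sort its agents by increasing label and put them, $K$ per seat, on the seats of $L_\kappa$, then of $L_{\kappa+1}$, and so on. An agent put on $L_a$ has her label raised to $x_a$ if it is smaller.

Finally, merge the cluster of each selected joiner with that of its host. Any loose agents form one more cluster and get label $x_H$. Let $T(j)$ denote the final label of agent $j$.

### 3.2 Analysis

We first check that Phase 2 is well defined.

**Lemma 3.**

(a) *No group is special for two queues. If $A$ is the site of a selected queue $Z$, then among the groups closed after $A$, only its host can put agents on $Z$. In particular, spreading uses only seats that have never been occupied, and there are enough of them.*

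(b) *When a group $B$ closed in round $h$ is processed, all labels on its head lie in $[x_h,Q(B)]$. Hence plain groups have $\lambda\le\kappa$.*

(c) *Each group collects agents only from its head. It collects at most $K$ agents from each of some $m$ seats, with labels at most some $t$, where $\varphi(m)t\le x_\lambda$.*

*Proof.* (a) If the host of one selected queue were the site of another, there would be an arc between them. Suppose two selected sites share a host $B$. If both sites' seats are in its tail, they lie in the same queue by (O1). If one site's seats are in its head, that queue contains the own seats of $B$, again giving an arc.

By Lemma 2 and (O1), a special group of another selected queue $Z'$ touches no queue except $Z'$ and the queue to which $Z'$ points. So it does not touch $Z$.

Now take the first processed plain group $E$, closed after $A$, that puts an agent on $Z$. By (O1), all own seats of $E$ lie in $Z$, and one of them must be occupied. Only the host of $A$ could have occupied it. But the host serves only seats adopted before the round in which $A$ closed, and the own seats of $E$ did not yet exist then. This is a contradiction.

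A selected spreader therefore finds its tail unused and collects at most one agent per seat. It has at most $\tau=Ku$ agents to put on at least $u$ seats.

(b) Suppose an agent was seated in round $g\ge h$, or was served by a group that adopted the seat in round $g\ge h$. In that round, the last own seat of $B$ was in an unfrozen carrier, by (O1). Thus her label satisfies $x_g\le Q(B)$.

If she was spread by the site $A$ of a queue $Z$, her label is at least $x_h$ and, by induction, at most $Q(A)$. The last own seat of $B$ lies in $Z$, so $Q(A)\le Q(B)$.

(c) For plain groups, this is the definition of $\lambda$. By Lemma 2 and (a), a host with $\lambda<\kappa$ collects nothing, and every other special group collects only from its head. For these groups, use $\varphi(e_\kappa)Q=x_\kappa\le x_\lambda$ when the head is nonempty. ∎

By Lemma 3(b), spreading changes only the labels of the spreader's own members. Also, a group's level never exceeds its closing round. Hence:

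> $(\ast)$ If agent $j$ is neither loose nor a member of an open group at the end of round $g$, then $T(j)\le x_g$.

**Lemma 4.** *The algorithm returns at most $k$ clusters.*

*Proof.* Let $n'$ agents remain after preprocessing. Let $m$ be the number of closed groups, $z$ the number of selected queues, and $l$ the number of loose agents at the end. Phase 1 leaves at most $3z$ queues, and so at most $z\tau$ empty seats. The members and own seats of a closed group number $\tau$ in total. Thus $n'\ge\tau(m-z)+l$.

Each selected queue eliminates one cluster. There are $m-z$ clusters, plus one if $l>0$, which is at most $\lceil n'/\tau\rceil$. Including preprocessing, the total is at most $\lceil n/\tau\rceil\le k$. ∎

**Lemma 5.** *If $G$ is an aggregator with $\|\cdot\|_G\le\mu\|\cdot\|_F$, then every labeled agent has $\ell^G_j(C(j))\le12360\,\mu\,T(j)$.*

*Proof.* The claim is immediate for loose agents. A member $j$ of $B$ is within $T(j)$ of $c_B$. By Lemma 1(d), a collected agent is within $26T(j)$ of $c_B$, or within $51T(j)$ if she was spread. A joiner and its host have the same level, and their centers are within $8x_\lambda$. Thus each final cluster of level $\lambda$ has a center $c$ such that all its agents satisfy
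$$T(j)\ge x_\lambda\qquad\text{and}\qquad d(j,c)\le60T(j).$$

The cluster has at least $\tau-2u\ge\tau/2$ agents and comes from at most two groups. By Lemmas 1(a) and 3(c), its list of labels is dominated by the constant list $x_\lambda$ plus $2(K+1)$ further lists. Each of these has at most $\tau$ nonzero entries and norm $\|\cdot\|_F$ at most $x_\lambda$.

By (1), the value of $G$ on the labels is at most $(1+4(K+1)\mu)x_\lambda\le205\mu x_\lambda$. The triangle inequality gives $\ell^G_j(C(j))\le60T(j)+60\cdot205\mu x_\lambda$. ∎

The next lemma says that agents near a seat that waited long have small labels.

**Lemma 6.** *Let $A$ close before round $g$, and let $\sigma\in\operatorname{head}(A)$. Suppose that when $A$ is processed, either $\sigma$ holds an agent of label above $x_g$, or $\sigma$ has never been occupied and its queue has deadline above $x_g$. Then every agent $j$ with $d(j,c_A)\le9x_{g-1}$ has $T(j)\le x_g$.*

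*Proof.* All labels are at most $x_H$, so assume $g<H$. Before $A$ is processed, $\sigma$ is filled at most once in Phase 1. It is then filled only by groups that adopted it, in reverse order of adoption. By Lemma 3(a), spreading can only be the very first filling.

At the end of round $g$, the seat was empty and in an unfrozen carrier. This is clear if its last filling was by capture after round $g$, or by serving a list adopted after round $g$. Otherwise, by the hypothesis and Lemma 3(b), it ended Phase 1 in a queue with deadline above $x_g$.

During Step 3 of round $g$, its position is within $34x_{g-1}<x_g$ of $j$. So $j$ is not loose afterwards. By $(\ast)$, we may assume that $j$ is a member of a group $B$ that is open at the end of round $g$. The center of $B$ is within $2x_g$ of that position. Winners are more than $4x_g$ apart, so $B$ is the unique nearest winner.

If the carrier of $\sigma$ is another open group, its parent is $B$. Step 4 then sends $\sigma$ either to $B$ or to a queue centered at $c_B$. Any queue holding $\sigma$ is therefore offered to $B$. Since $B$ stays open, it adopts all its offers. In every case, $\sigma\in L_a(B)$ for some $a\le g$.

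Group $B$ cannot fill $\sigma$ using only labels at most $x_g$. Every subsequent filling would serve a list from a round at most $a$, contradicting the hypothesis. Hence $B$ never serves $L_a$, so it closes and has level at most $a$. This gives $T(j)\le x_g$, unless $j$ is spread onto a list from a round after $g$. In that case, $\sigma$ would receive agents preceding $j$ in the sorted order, all with labels at most $x_g$. We have just excluded this. ∎

**Lemma 7.** *Let $S$ be a set of $\tau$ labeled agents, let $c$ be a labeled agent, and put $\rho=\|(d(j,c))_{j\in S}\|_F$. Some $j\in S$ has $T(j)\le3K^3\max\{\rho,d(j,c)\}$.*

*Proof.* Suppose not. Preprocessing ensures $\rho\ge1$. Choose $r$ with
$$3K^2\rho<x_r\le3K^3\rho.$$
Then $r<H$, and all labels in $S$ exceed $x_r$.

**A group near $c$.** Since $F$ is at least the mean, at most $3\tau\rho/x_r<u$ agents of $S$ are farther than $x_r/3$ from $c$. After Step 2 of round $r$, some $y\in S$ within $x_r/3$ of $c$ is therefore not loose. By $(\ast)$, she is a member of a group $B$ that stays open through round $r$. She joined at its birth or in an earlier round, so $d(c,c_B)\le2x_r/3$.

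Let $O$ be the set of agents in $S$ who have not joined $B$ by the end of round $r$. We claim that if $B$ is open at the end of round $g\ge r$, and $j\in O$ has not yet joined it, then
$$d(j,c_B)>x_g\qquad\text{and}\qquad d(j,c)\ge d(j,c_B)/3. \tag{2}$$
The second inequality follows from the first. If the first fails, $j$ is neither loose nor a member of another open group, so $T(j)\le x_g$. For $g=r$, this is impossible. For $g>r$, induction gives $T(j)<Kd(j,c_B)\le3Kd(j,c)$, which is also impossible.

**Counting $O$.** Let $D_r$ be the value of $e_r$ at the end of round $r$. We claim that
$$|O|\ge D_r. \tag{3}$$
It suffices to show that each seat in the lists $L_a$ with $a<r$ eventually receives a member who joined by round $r$ and whose label is at most $x_r$. Such members are not in $S$, so $S$ contains at most $\tau-D_r$ of the members present at the end of round $r$.

This holds if $B$ disbands or has level at least $r$. Otherwise, $T(y)>x_r$ means that $y$ is spread onto a list from a round after $r$. All unserved earlier lists then receive agents preceding $y$ in the sorted order. By Lemma 3(b), these are members who joined by round $r$, as required.

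While the floor of $B$ is at most $r$, we have $|W_r|+e_r=D_r$. We distinguish two cases.

**Case 1: the floor of $B$ passes $r$, in some round $h>r$.** At that moment, $W_r$ extended by $e_r$ copies of $x_{h+1}$ has norm at least $x_r$. By (2), an agent of $O$ who joined in round $g$ is at distance at least $x_g/(3K)$ from $c$. An agent of $O$ who has not joined is at distance at least $x_{h+1}/(3K^2)$. By (3), the distances from $O$ to $c$ dominate the tested list divided by $3K^2$. Thus $\rho\ge x_r/(3K^2)$, a contradiction.

**Case 2: the floor never passes $r$.** Since $\varphi(1)x_{H+1}\ge x_r$, the group is no longer open in round $H$. It cannot have disbanded, so it closes. Unless it is a selected spreader, $T(y)>x_r$ forces its level above $r$.

We choose a moment in a round $h>r$, a number $t$, and a group $A$ closing in round $h$, such that $\varphi(e_r)t\ge x_r$ for $B$ at that moment.

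- If $B$ is plain, take its closing, $A=B$, and the label $t$ that determined its level.
- If $B$ is a selected site, take its closing, $A=B$, and $t=Q(B)$.
- If $B$ is the host of a selected joiner $A$, take their contest and $t=Q(A)$. At that moment, the patience of $B$ was at most $t$.

In each case, $d(c_A,c_B)\le8x_h$, and Lemma 6 applies to $A$ for every $g>h$ with $x_g<t$. In the last two cases, it applies to the last own seat of $A$, which has never been occupied by Lemma 3(a).

By (3), at least $e_r$ agents $j\in O$ have not joined $B$ at this moment. Each has $d(j,c_B)>x_{h-1}$ by (2). Choose $g>h$ with $x_{g-2}<d(j,c_B)\le x_{g-1}$. If $x_g<t$, Lemma 6 gives $T(j)\le x_g<3K^2d(j,c)$, contrary to our assumption. Hence $d(j,c)\ge t/(3K^2)$ for all these agents. It follows that
$$\rho\ge\frac{\varphi(e_r)t}{3K^2}\ge\frac{x_r}{3K^2},$$
again a contradiction. ∎

*Proof of Theorem 2.* By Lemma 4, the output is a $k$-clustering. Fix $G$, with $\mu,\nu$ as in the definition of $\Delta(F,G)$, and a set $S$ with $|S|\ge\tau$. Agents clustered in preprocessing have loss zero, so assume $S$ contains none.

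Let $c\in S$ minimize $\ell^G_c(S)$. For every $j\in S$, the triangle inequality and subadditivity give
$$d(j,c)\le\ell^G_j(S)+\ell^G_c(S)\le2\ell^G_j(S).$$
Apply Lemma 7 to the $\tau$ agents of $S$ nearest to $c$. By stochastic dominance, $\rho\le\nu\,\ell^G_c(S)$. So some $j\in S$ has $T(j)\le6K^3\nu\,\ell^G_j(S)$. By Lemma 5,
$$\ell^G_j(C(j))\le12360\cdot6\cdot50^3\,\mu\nu\,\ell^G_j(S)\le10^{10}\Delta(F,G)\,\ell^G_j(S).$$
Thus $S$ does not deviate.

The number of rounds is logarithmic in $\tau$ and in the ratio of the largest to the smallest positive distance. Each round, and Phase 2, takes polynomially many operations. ∎

## 4 One Clustering for Several Losses

Theorem 2 lets us choose $F$ as a compromise between the losses of interest. Throughout this section, $k,\tau\ge2$. For power means, the pairwise obstruction of Theorem 1 turns out to be the only one, up to constants.

**Theorem 3.** *Let $P\subseteq[1,\infty]$, and let $\alpha_p\ge1$ for $p\in P$. Suppose $\alpha_p\alpha_q\ge\tau^{|1/p-1/q|}$ for all $p,q\in P$. Then every instance has a clustering that is in the $10^{10}\alpha_p$-core for the $p$-mean, for all $p\in P$ at once. If some pair violates its inequality by a factor greater than $8$, the factors $(\alpha_p)_{p\in P}$ cannot be guaranteed.*

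*Proof.* The compact intervals $\{z\in[0,1]:|z-1/p|\le\log_\tau\alpha_p\}$ intersect pairwise, so they share a point $z$. Apply Theorem 2 to the $(1/z)$-mean. Its distortion from the $p$-mean is $\tau^{|z-1/p|}\le\alpha_p$. The converse is Theorem 1. ∎

Taking $P=\{1,\infty\}$ gives the full trade-off between the two guarantees of GreedyCapture.

**Corollary 1.** *For every $\theta\in[1,\tau]$, one can efficiently compute a clustering in the $O(\theta)$-core for the average loss and the $O(\tau/\theta)$-core for the maximum loss. No pair of factors with product below $\tau/8$ can be guaranteed.*

Finally, we consider a designer who knows nothing about the aggregator.

**Theorem 4.** *One can efficiently compute a clustering that is in the $10^{10}\sqrt\tau$-core for every symmetric loss. No factor below $\sqrt{\tau/8}$ can be guaranteed, even for just the average and maximum losses.*

*Proof.* Apply Theorem 2 with $F$ the $2$-mean. For any aggregator $G$, taking absolute values extends $\|\cdot\|_G$ to a norm on $\mathbb R^\tau$.

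John's theorem [9] (see also [2]) states that a centrally symmetric convex body in $\mathbb R^\tau$ has a unique inscribed ellipsoid $E$ of maximum volume, and is contained in $\sqrt\tau E$. The unit ball of our norm is invariant under permutations and sign changes of coordinates. Hence so is $E$, which must be a Euclidean ball. Therefore $\Delta(F,G)\le\sqrt\tau$.

The lower bound is Theorem 1 with $p=1$ and $q=\infty$. ∎

## 5 Discussion

Every symmetric loss admits a constant approximation of the core, so dependence on $n/k$ is needed only when one clustering must serve different losses. In particular, the linear average-loss bound of GreedyCapture is unavoidable for any algorithm that keeps a constant factor for the maximum loss. The main remaining gap is the size of our constant.

> **Open Question 1:** What is the smallest $\alpha$ such that the $\alpha$-core is nonempty for every symmetric loss?

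Our constant guarantee also assumes that all agents use the same aggregator. Theorem 1 does not settle the case in which their aggregators differ but are known.

> **Open Question 2:** Is a constant approximation of the core achievable when each agent reports her own symmetric loss?
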